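# On Grouping the Databases in PIR Over Gaussian MAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Private Information Retrieval (PIR) from $N$ databases over a Gaussian Multiple Access Channel (MAC). Let $A$ be the signal-to-noise ratio (SNR) of fully coherent transmission. Elimelech and Cohen achieve the rate $\frac12\ln(\frac12+\frac A4)$ with two groups of databases of equal total gain, and ask whether more groups can do better.

We consider one-round schemes with queries of unrestricted size, in the limit of many messages, when no channel gain exceeds the sum of the others. Writing the capacity as $\frac12\ln(c+\frac A4)$, we show that $\frac12<c\le1$ for $A\ge2$, and that the SNR of the *individual* databases governs which end is approached. For unit gains and power $P$, we prove $c\le\frac12+O(1/P)$ uniformly in $N$. In contrast, a new scheme gives $c\to1$ whenever $N^2P\to\infty$ and $P\ln N\to0$. In terms of groups of equal gain, as $A\to\infty$, $o(\sqrt A)$ groups leave the constant at $\frac12$, while many more than $\sqrt{A\ln A}$ groups raise it to $1$. We also give bounds for unequal gains and Gaussian fading.

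## I. Introduction

PIR allows a user to download one of $M$ messages from $N$ databases so that no single database learns which one [2]. Its capacity over noiseless orthogonal links is known [3]. Banawan and Ulukus [4] showed that over a MAC, retrieval and channel coding cannot in general be designed separately. Shmuel and Cohen [5] gave a joint lattice scheme for the Gaussian MAC.

Elimelech and Cohen [1] improved that scheme under fading. They split the databases into two groups, equalize the two received amplitudes, and decode a sum of lattice points. With gains $h_k$ and $A=P(\sum_k|h_k|)^2$, their rate is at most
$$\tfrac12\ln^+\!\left(\tfrac12+\tfrac A4\right),\tag{1}$$
with equality when the two groups have the same total gain. For large $A$, this is one bit below $\frac12\ln(1+A)$, the capacity without privacy. They left open whether more groups could help.

The only converse with privacy that we know in the literature is their later bound [6], for two databases with unit gains. As $M\to\infty$ it tends to $\frac12\ln(1+\frac A4)$. It accounts for the lost bit in that case, but leaves the additive constant anywhere between $\frac12$ and $1$. The same two constants are familiar from physical-layer network coding [7], [8].

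Our contributions concern one-round PIR with unrestricted queries and no dominant database, meaning that no gain exceeds the sum of the others.

- We prove a converse for any number of databases. For many messages, the one-bit gap of [1] is necessary at large $A$. Even the constant $\frac12$ in (1) is asymptotically optimal when the individual SNRs $h_k^2P$ are large.
- We construct a scheme whose constant tends to $1$ when $A\to\infty$ and all individual SNRs are $o(1/\ln A)$. Thus the constant $\frac12$ is not forced by a high received SNR.
- For groups of equal gain, these results determine the number of groups needed to improve the constant, up to a factor of order $\sqrt{\ln A}$.

The converse uses reverse hypercontractivity [9], which Liu and Özgür [10] applied to relay channels. The additional step here is to express a small move toward one answer as an average of moves away from the others.

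The scheme draws on compound wiretap coding [11], artificial noise that cancels at the receiver [12], and correlated codebooks for diamond channels [13]. It also uses conditionally independent descriptions as in Ozarow's work [14], and lists whose sizes follow the information density, as in channel simulation [15]. The additional step is to let each database sample one of many descriptions, in blocks short enough to conceal the sampling error.

## II. System Model and Problem Statement

### A. Notational Conventions

Vectors are bold and logarithms are natural. Differential entropy is denoted by $\mathsf h$. The symbol $\mathbf z_a$ denotes fresh $\mathcal N(0,a\mathbf I)$ noise, independent of everything introduced before it. All constants implied by $O(\cdot)$ are absolute.

### B. System Model

We use the model of [1]. Each of $N\ge2$ databases stores the independent messages $W_1,\dots,W_M$, uniform on $\mathbb F_p^L$. The desired index $\theta$ is uniform. Let $Q$ consist of $\theta$ and the user's randomness; it is independent of the messages.

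Database $k$ receives a query $Q_k$, which is a function of $Q$. It transmits $\mathbf x_k\in\mathbb R^n$, a function of $(Q_k,W_1^M)$, with $\mathbb E\|\mathbf x_k\|^2\le nP$. Privacy requires
$$I(\theta;Q_k,\mathbf x_k,W_1^M)=0\quad\text{for all }k.$$
The user decodes $W_\theta$ from $Q$ and $\mathbf y=\sum_kh_k\mathbf x_k+\mathbf z_1$. The gains are nonzero and known to all. Fading is treated one realization at a time, with power $P$ in each.

Put
$$\tilde h=\sum_k|h_k|,\qquad \lambda_k=|h_k|/\tilde h,\qquad A=\tilde h^2P.$$
Then $\lambda_k^2A=h_k^2P$. After multiplying $\mathbf x_k$ by $\tilde h\operatorname{sign}(h_k)$, the channel becomes
$$\mathbf y=\mathbf s+\mathbf z_1,\qquad \mathbf s=\sum_k\lambda_k\mathbf x_k,\qquad \mathbb E\|\mathbf x_k\|^2\le nA.\tag{2}$$
We use this normalization in all proofs. There is *no dominant database* if $\lambda_{\max}\le\frac12$.

### C. Performance Metric

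The capacity $C_M$ is the supremum of the rates $(L\ln p)/n$ achievable with vanishing error probability. As in [1], the upload is not counted. We define the many-message capacity and its *additive constant* $c$ by
$$C_\infty=\inf_MC_M=\tfrac12\ln\!\left(c+\tfrac A4\right).$$

### D. Standard Tools

**(T1) Variational formula.** We have $\mathbb E_\mu f\le D(\mu\|\nu)+\ln\mathbb E_\nu e^f$. The divergence is the supremum of $\mathbb E_\mu f-\ln\mathbb E_\nu e^f$ over bounded $f$.

**(T2) Reverse hypercontractivity** ([9]; see [10, Lemma 2]). For independent standard Gaussian vectors $\mathbf z,\mathbf z'$ and bounded $f$,
$$2\ln\mathbb E\,e^{f(\mathbf z+\mathbf z')/2}\le\mathbb E_{\mathbf z}\ln\mathbb E_{\mathbf z'}e^{f(\mathbf z+\mathbf z')}.$$

**(T3) Random coding and soft covering** [16], [17]. Suppose $I=I(T;U|\mathcal C)<\infty$. Draw $\mathcal C^m$ i.i.d., and then draw about $e^{mR}$ codewords independently from $P_{T|\mathcal C}^m$. Send a uniformly chosen codeword through $P_{U|T,\mathcal C}^m$. If $R<I$, it can be decoded with vanishing average error. If $R>I$, the expected total variation between the output law and $P_{U|\mathcal C}^m$ vanishes.

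**(T4) Gaussian matrices** [18]. An $\ell\times K$ standard Gaussian matrix with $K\le\ell$ has operator norm at most $3\sqrt\ell$, except with probability at most $e^{-\ell/2}$.

**(T5) Cancelling noise.** Suppose no number $\lambda_k\sigma_k$ exceeds the sum of the others. Then there are jointly Gaussian $\mathbf g_k\sim\mathcal N(0,\sigma_k^2\mathbf I)$ with $\sum_k\lambda_k\mathbf g_k=0$. Indeed, close a planar polygon with side lengths $\lambda_k\sigma_k$ and directions $\vartheta_k$, and take $\mathbf g_k=\sigma_k(\mathbf z\cos\vartheta_k+\mathbf z'\sin\vartheta_k)$.

## III. Main Results

Below, $\kappa$ is a sufficiently large absolute constant.

**Theorem 1.** *Suppose there is no dominant database and $A\ge2$. For every $M$,*
$$e^{2C_M}\ge\frac A4+\frac12+\frac1{4A},\tag{3}$$
$$e^{2C_M}\ge\frac A4+1-\kappa\left[\left(\max_kh_k^2P\,\ln A\right)^{1/5}+\frac1A\right].\tag{4}$$

**Theorem 2.** *Suppose there is no dominant database, and put*
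$$\omega=\sum_k\lambda_k\min\left\{1,\frac1{h_k^2P}\right\}.$$
*For every $P>0$ and every $M$,*
$$C_M\le\frac12\ln\left(\frac A4+\min\left\{1,\frac12+\kappa\omega\right\}\right)+\frac{1+\ln(1+M)}{2M}.\tag{5}$$

In particular, $\frac12<c\le1$ for $A\ge2$. The two theorems also determine the limit of $c$ in two complementary regimes.

**Corollary 1 (unit gains).** *If all gains equal $1$, then $c\le\frac12+\kappa/P$ for every $N\ge2$. Along any sequence with $N^2P\to\infty$ and $P\ln N\to0$, we have $c\to1$.*

This follows by substituting $A=N^2P$. The next corollary answers the question of [1].

**Corollary 2 (number of groups).** *Suppose $A\ge2$ and the databases are divided into $G\ge2$ groups of equal total gain. Allow only schemes in which the members of a group receive the same query and send the same signal, up to the signs of their gains. The additive constant $c_G$ of this class satisfies*
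$$1-\kappa\left[\left(\frac{A\ln A}{G^2}\right)^{1/5}+\frac1A\right]\le c_G\le\frac12+\frac{\kappa G^2}A.$$

*Proof.* These are exactly the schemes for $G$ databases, each with individual SNR $A/G^2$. ∎

**Corollary 3 (Gaussian fading).** *Let the gains be i.i.d. $\mathcal N(0,1)$, and let $N\to\infty$. Almost surely:*

1. *For fixed $P>0$, the gap $\frac12\ln(1+A)-C_\infty$ tends to $\ln2$, that is, one bit.*
2. *For fixed $P\ge2$, $\limsup c\le\frac12+O((\ln P)/P)$.*
3. *If $P$ varies with $N$ so that $N^2P\to\infty$ and $P\ln^2N\to0$, then $c\to1$.*

*Proof.* Almost surely, $\tilde h/N\to\sqrt{2/\pi}$ and $\max_kh_k^2\le3\ln N$ for large $N$. Hence eventually no database dominates. The first claim follows from $\frac12<c\le1$, and the third from (4). For the second,
$$\omega\to\frac{\mathbb E\left[|h|\min\{1,1/(h^2P)\}\right]}{\mathbb E|h|}=O\!\left(\frac{\ln P}P\right).\qquad∎$$

## IV. A PIR Scheme With Many Groups

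### A. From Secret Sharing to Retrieval

It suffices to design inputs whose sum reveals more than any single input does.

**Lemma 1.** *Let $(\mathcal C,T,\mathbf x_1,\dots,\mathbf x_N)$ be jointly distributed, with $\mathbf x_k\in\mathbb R^\ell$ and $\mathbb E\|\mathbf x_k\|^2\le\ell A$. Let $\mathbf y$ be as in (2). If the informations below are finite, then for every $M$,*
$$\ell\,C_M\ge I(T;\mathbf y|\mathcal C)-\max_kI(T;\mathbf x_k|\mathcal C).$$

*Proof.* Choose $R'>\max_kI(T;\mathbf x_k|\mathcal C)$ and $R>0$ with $R+R'<I(T;\mathbf y|\mathcal C)$. The user draws $\mathcal C^m$ and codewords $T^m(w,r)$ as in (T3). Here $w$ ranges over about $e^{mR}$ message values and $r$ over about $e^{mR'}$ values.

Let $\mu_w$ be the law of the $N$ inputs generated from $T^m(w,r)$, with $r$ uniform. By (T3), $w$ can be decoded reliably under $\mu_w$. Also, the $k$th marginal of $\mu_w$ is within vanishing expected total variation of $\nu_k=P_{\mathbf x_k|\mathcal C}^m$. Apply a maximal coupling to each input. This gives a law $\mu'_w$ whose $k$th marginal is exactly $\nu_k$, and whose expected distance from $\mu_w$ vanishes.

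*Query:* To retrieve $W_i$, the user draws one tuple from $\mu'_{w_i}$ for each possible library $(w_1,\dots,w_M)$, independently. Database $k$ receives the table of $k$th components.

*Answers:* Each database transmits its table entry for the actual library.

*Decoding:* The inputs have law $\mu'_{W_i}$, so the error probability vanishes.

Given $\mathcal C^m$ and the codebook, the entries of table $k$ are i.i.d. with law $\nu_k$ for every $i$. Thus privacy is perfect and the power constraint holds. ∎

*Proof of (3).* Take $\ell=1$, a constant $\mathcal C$, and $T=\mathbf s\sim\mathcal N(0,\frac{A-1}2)$. Let $\mathbf x_k=\mathbf s+\mathbf g_k$, with independent cancelling noise (T5) of variance $\frac{A+1}2$. Lemma 1 gives the rate
$$\frac12\ln\frac{A+1}2-\frac12\ln\frac{2A}{A+1}=\frac12\ln\frac{(A+1)^2}{4A}.\qquad∎$$

### B. Coding Scheme

To obtain (4), we write $\mathbf s$ as the average of $K\approx A/2$ vectors, called centers, that are independent given $\mathbf y$. A center $\mathbf v$ can then be stored in a list of rate about $I(\mathbf v;\mathbf y)$. This is slightly less than $I(\mathbf v;\mathbf s)$, and the saving supplies the missing half.

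There may be far fewer databases than centers. Each database is therefore assigned a random center in every block, and the sampling error is subtracted from all the answers.

*Parameters:* Let
$$\varepsilon=\max\{(\lambda_{\max}^2A\ln A)^{1/5},\,2/A\}.$$
We may assume that $\varepsilon$ is below a small absolute constant, since otherwise (4) follows from (3). In this section, put
$$V=\frac A2,\qquad \alpha=\frac V{1+V},\qquad K=1+\lceil(1+\varepsilon)(1+V)\rceil,$$
$$b=\frac{1+V}{K-1},\qquad \ell=\lceil\varepsilon^{-2}V\ln V\rceil.$$
These satisfy
$$\varepsilon^{-1}\le V\le K\le2V\le\ell,\qquad \frac\varepsilon2\le1-b\le2\varepsilon,\qquad \lambda_{\max}^2\ell\le\varepsilon^3.\tag{6}$$

*Centers:* Let $\mathbf s\sim\mathcal N(0,V\mathbf I_\ell)$. Independently, draw $K$ i.i.d. $\mathcal N(0,K\alpha\mathbf I_\ell)$ vectors and subtract their average, obtaining $\boldsymbol\xi_1,\dots,\boldsymbol\xi_K$. Per coordinate, these have variance $(K-1)\alpha=V/b$ and pairwise covariance $-\alpha$.

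Set $\mathbf v_j=\mathbf s+\boldsymbol\xi_j$ and $\mathbf y=\mathbf s+\mathbf z_1$. The conditional variance of $\mathbf s$ given $\mathbf y$ is $\alpha$. Hence, given $\mathbf y$, the centers $\mathbf v_j$ are independent with law $\mathcal N(\alpha\mathbf y,K\alpha\mathbf I)$, and
$$I(\mathbf v_j;\mathbf y)=\frac\ell2\ln\frac{(1+b)(K-1)}K.\tag{7}$$

*Lists:* Let $\imath(\mathbf v;\mathbf y)=\ln\frac{p(\mathbf v|\mathbf y)}{p(\mathbf v)}$. Define the level of center $j$ and the list sizes by
$$L_j=\max\left\{0,\left\lceil\mathbb E[\imath(\mathbf v_j;\mathbf y)\mid\mathbf v_1^K]\right\rceil\right\},\qquad m_a=\left\lceil e^{a+5\varepsilon^{-1}\ln V}\right\rceil.$$
For each $j$ and each integer $a\ge0$, draw a list of $m_a$ independent vectors from the marginal law of a center. Overwrite a uniformly chosen entry of list $(j,L_j)$ with $\mathbf v_j$.

Let $\mathcal C$ be the resulting collection of lists. Let $T_j$ consist of $L_j$ and the chosen position, and let $T=(T_1,\dots,T_K)$. The pair $(\mathcal C,T)$ determines all the centers, and is independent of the channel noise.

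*Answers:* Let $J_1,\dots,J_N$ be independent and uniform on $\{1,\dots,K\}$. Set
$$\mathbf x_k=\mathbf s+b\Big(\boldsymbol\xi_{J_k}-\sum_l\lambda_l\boldsymbol\xi_{J_l}\Big)+\mathbf g_k,\tag{8}$$
where the $\mathbf g_k$ are independent of the preceding variables and form cancelling noise with variances
$$\sigma_k^2=V\Big[1-b(1-\lambda_k)^2-b\sum_{l\ne k}\lambda_l^2\Big].$$
By (6), $\varepsilon V/4\le\sigma_k^2\le3\varepsilon V$ and $\lambda_{\max}$ is small, so (T5) applies. We have $\sum_k\lambda_k\mathbf x_k=\mathbf s$. Since $\sum_j\boldsymbol\xi_j=0$, the vectors $\boldsymbol\xi_{J_l}$ are uncorrelated, and $\mathbb E\|\mathbf x_k\|^2=\ell A$.

The next two lemmas are proved in Appendices A and B. The second shows that the sampling error supplies almost as much entropy as Gaussian noise of the same energy.

**Lemma 2.** *We have $I(\mathcal C;\mathbf y)\le1$ and $H(T_j)\le I(\mathbf v_j;\mathbf y)+O(\varepsilon\ell/V)$.*

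**Lemma 3.** *Fix vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_K$ with zero sum, whose Gram matrix has operator norm at most $\Theta$. Let $\mathbf e=\sum_l\mu_l\boldsymbol\xi_{J_l}$, where the $J_l$ are independent and uniform, $0\le\mu_l\le\mu$, and $\sum_l\mu_l\le1$. If $\mu^2\Theta\le\sigma^2$, then*
$$\mathsf h(\mathbf e+\mathbf z_{\sigma^2})\ge\mathsf h(\mathbf z_{\sigma^2})+\frac{\mathbb E\|\mathbf e\|^2}{2\sigma^2}-\frac{\mu^2\Theta^2}{K\sigma^4}.$$

*Proof of (4).* By Lemma 2,
$$I(T;\mathbf y|\mathcal C)=I(\mathbf s;\mathbf y)-I(\mathcal C;\mathbf y)\ge\frac\ell2\ln(1+V)-1.\tag{9}$$
To bound the leakage, reveal $J_k$ and $T_{J_k}$ along with $\mathbf x_k$. This gives
$$I(T;\mathbf x_k|\mathcal C)\le H(T_1)+\mathsf h(\mathbf x_k|\mathbf v_{J_k})-\mathsf h(\mathbf x_k|\mathcal C,T,J_k).\tag{10}$$

Put $b_k=b(1-\lambda_k)$ and $\mathbf e_k=b\sum_{l\ne k}\lambda_l\boldsymbol\xi_{J_l}$, so that
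$$\mathbf x_k=\mathbf s+b_k\boldsymbol\xi_{J_k}+(\mathbf g_k-\mathbf e_k).$$
The last term is uncorrelated with $\mathbf s$ and $\boldsymbol\xi_{J_k}$. Its variance per coordinate is $\phi_k=V(1-b_k^2/b)\ge\varepsilon V/2$. Linear estimation of $\mathbf x_k$ from $\mathbf v_{J_k}$ therefore has mean square error
$$\phi_k+\frac{(1-b_k)^2V}{1+b}=\frac{2\phi_k+bV\lambda_k^2}{1+b}\le\frac{2\phi_k}{1+b}\left(1+\frac{\lambda_k^2}\varepsilon\right).$$
Consequently,
$$\mathsf h(\mathbf x_k|\mathbf v_{J_k})\le\frac\ell2\ln(2\pi e\phi_k)+\frac\ell2\ln\frac2{1+b}+O(\varepsilon\ell/V).\tag{11}$$

The last entropy in (10) equals $\mathsf h(\mathbf g_k-\mathbf e_k|\boldsymbol\xi_1^K)$. By (T4), the Gram matrix has norm at most $\Theta=18\ell V$, except with probability at most $e^{-\ell/2}$. On this good event, (6) permits Lemma 3 with $\mu=\lambda_{\max}$. Its error term is
$$O\!\left(\frac{\lambda_{\max}^2\ell^2}{\varepsilon^2V}\right)=O(\varepsilon\ell/V).$$
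On the exceptional event, use the lower bound $\mathsf h(\mathbf g_k)$. By Cauchy–Schwarz, the expected energy term thereby omitted is $O(\ell e^{-\ell/4}/\varepsilon)=O(\varepsilon\ell/V)$.

Since $\mathbb E\|\mathbf e_k\|^2=\ell(\phi_k-\sigma_k^2)$ and $\ln x\le x-1$, we obtain
$$\mathsf h(\mathbf x_k|\mathcal C,T,J_k)\ge\frac\ell2\ln(2\pi e\phi_k)-O(\varepsilon\ell/V).\tag{12}$$
Combining (7) and (9)–(12) with Lemmas 1 and 2 gives
$$C_M\ge\frac12\ln\frac{(1+V)K}{2(K-1)}-O(\varepsilon/V)=\frac12\ln\frac{1+V+b}2-O(\varepsilon/V).$$
As $b\ge1-2\varepsilon$, this yields $e^{2C_M}\ge A/4+1-O(\varepsilon)$. ∎

## V. A Converse for Any Number of Groups

### A. Reduction to an Information Inequality

**Proposition 1.** *Let $W$ be finite-valued and $Q$ arbitrary. Let the inputs satisfy (2), with channel noise independent of $(W,Q,\mathbf x_1^N)$. Put $\omega=\sum_k\lambda_k\min\{1,1/(\lambda_k^2A)\}$. Then*
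$$\Gamma:=\frac1n\Big[I(W;\mathbf y|Q)-\sum_k\lambda_kI(W;\mathbf x_k|Q)\Big]\le\frac12\ln\left(\frac A4+\min\left\{1,\frac12+\kappa\omega\right\}\right).$$

*Proof of Theorem 2.* We use the noisy-answer argument of [6], with cancelling noise. Let $\tilde{\mathbf x}_k=\mathbf x_k+\mathbf g_k$, where (T5) is applied with variance $A/M$. This leaves $\mathbf y$ unchanged.

Given $Q$, the law of $(W_1^M,\tilde{\mathbf x}_k)$ depends only on $Q_k$, and $Q_k$ is independent of $\theta$. Hence
$$I(W_\theta;\tilde{\mathbf x}_k|Q)=\frac1M\sum_iI(W_i;\tilde{\mathbf x}_k|Q_k)\le\frac1MI(W_1^M;\tilde{\mathbf x}_k|Q_k)\le\frac n{2M}\ln(1+M).$$
Apply Proposition 1 to $W_\theta$ and the inputs $\tilde{\mathbf x}_k$, with power $A(1+1/M)$. Increasing the power does not increase $\omega$, and raises the bound by at most $1/(2M)$. Fano's inequality gives (5). ∎

**Remark 1.** This argument remains valid if the databases share randomness independent of $(Q,W_1^M)$. Thus (5) also bounds the symmetric PIR problem of [1, Theorem 2].

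### B. Proof of Proposition 1

Throughout this proof, entropies, informations and divergences are conditioned on $Q$ and divided by $n$. Each inequality is applied for a fixed value of $Q$ and then averaged. Write $\mathsf m(\mathbf u)=\mathbb E\|\mathbf u\|^2/n$.

**Step 1: The bound with constant one.** We have
$$I(W;\mathbf y)-I(W;\mathbf x_k)\le I(\mathbf s;\mathbf y|\mathbf x_k)\le\tfrac12\ln\left(1+\mathsf m(\mathbf s-\mathbf x_k/2)\right).$$
Moreover,
$$\sum_k\lambda_k\mathsf m(\mathbf s-\mathbf x_k/2)=\tfrac14\sum_k\lambda_k\mathsf m(\mathbf x_k)\le\tfrac A4.$$
Concavity gives $\Gamma\le\frac12\ln(1+A/4)$.

Since $\omega\ge\min\{1,1/A\}$, this proves the proposition for bounded $A$, by the choice of $\kappa$. From now on, $A$ exceeds a large absolute constant.

**Step 2: Resampling the sum.** Draw $\hat{\mathbf s}$ from the conditional law of $\mathbf s$ given $(Q,W,\mathbf y)$, independently of all else. Given $Q$, it has the same law as $\mathbf s$. Put $\Delta=\mathsf m(\mathbf s-\hat{\mathbf s})$. Appendix C proves
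$$I(\mathbf s;\hat{\mathbf s}|W)\le I(\mathbf s;\mathbf y|W)-\Delta/8.\tag{13}$$
This inequality is related to the Bhattacharyya bound for mixture entropy [19].

The chain $\mathbf x_k-(W,\mathbf s)-\hat{\mathbf s}$ gives
$$I(\hat{\mathbf s};\mathbf x_k)\le I(W;\mathbf x_k)+I(\mathbf s;\hat{\mathbf s}|W).$$
Also, $I(W;\mathbf y)=I(\mathbf s;\mathbf y)-I(\mathbf s;\mathbf y|W)$. Therefore
$$\Gamma\le I(\mathbf s;\mathbf y)-\sum_k\lambda_kI(\hat{\mathbf s};\mathbf x_k)-\Delta/8.\tag{14}$$

**Step 3: A Gaussian reference.** In this section, put
$$V=\frac{A-1}2,\qquad B=\frac{A+1}2=1+V.$$
Let $q$ be the reference law under which $\hat{\mathbf s}\sim\mathcal N(0,V\mathbf I)$ and $\mathbf x_k=\hat{\mathbf s}+\mathbf z_B$. It extends to any vector formed from this pair by linear operations and fresh noise. For such vectors, $D(\mathbf u)$ and $D(\mathbf u|\mathbf v)$ denote the divergence of the true law, or true conditional law, from its reference version.

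For $0<\gamma<1$, define
$$\mathbf u_k(\gamma)=\hat{\mathbf s}+\gamma(\mathbf x_k-\hat{\mathbf s})+\mathbf z_{\gamma(1-\gamma)B}.$$
Under $q$, the vectors $\hat{\mathbf s},\mathbf u_k(\gamma),\mathbf x_k$ are a Brownian motion at times $V$, $V+\gamma B$ and $A$. In particular, they form a Markov chain. Set
$$\delta=D(\hat{\mathbf s}+\mathbf z_1),\qquad d_k(a)=D(\hat{\mathbf s}+\mathbf z_a|\mathbf x_k),\qquad\beta_k(\gamma)=D(\mathbf u_k(\gamma)|\hat{\mathbf s}).$$
These quantities are finite, because the second moments are finite and noise has been added. By data processing, $d_k$ is nonincreasing, $\beta_k$ is nondecreasing, and $D(\hat{\mathbf s}+\mathbf z_a)\le\delta$ for $a\ge1$. Also,
$$D(\mathbf u_k(\gamma)|\mathbf x_k)=d_k\!\left(\frac{\gamma B}{1-\gamma}\right).$$

Define
$$\psi_k=\frac1n\mathbb E\ln\frac{q(\mathbf x_k|\hat{\mathbf s})}{q(\mathbf x_k)},\qquad e_k=\psi_k-I(\hat{\mathbf s};\mathbf x_k)-\delta.$$
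With $v=\mathsf m(\mathbf s)$, direct calculation gives
$$I(\mathbf s;\mathbf y)=\frac12\ln B+\frac{v-V}{2B}-\delta,$$
$$\sum_k\lambda_k\psi_k\ge\frac12\ln\frac AB+\frac{v-V-\Delta}{2B}.$$
The second line uses $\sum_k\lambda_k\mathsf m(\mathbf x_k-\hat{\mathbf s})=\sum_k\lambda_k\mathsf m(\mathbf x_k)-v+\Delta$. The terms in $v$ cancel in (14), leaving
$$\Gamma\le\frac12\ln\frac{B^2}A+\sum_k\lambda_ke_k+\left(\frac1{2B}-\frac18\right)\Delta.\tag{15}$$

It remains to bound $e_k$. For $\mathbf u=\mathbf u_k(\gamma)$,
$$\begin{aligned}I(\hat{\mathbf s};\mathbf x_k)&\ge I(\hat{\mathbf s};\mathbf u)-I(\hat{\mathbf s};\mathbf u|\mathbf x_k)\\&=\mathsf h(\mathbf u)-\mathsf h(\mathbf u|\hat{\mathbf s})-\mathsf h(\mathbf u|\mathbf x_k)+\mathsf h(\mathbf u|\hat{\mathbf s},\mathbf x_k).\end{aligned}$$
Write each entropy as a cross-entropy with respect to $q$, minus a divergence. The last divergence is zero. The cross-entropies sum to $\psi_k$, since the reference Markov property gives
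$$\frac{q(\mathbf u|\hat{\mathbf s})\,q(\mathbf u|\mathbf x_k)}{q(\mathbf u)\,q(\mathbf u|\hat{\mathbf s},\mathbf x_k)}=\frac{q(\mathbf x_k|\hat{\mathbf s})}{q(\mathbf x_k)}.$$
Hence, for every $\gamma$,
$$e_k\le D(\mathbf u)-\delta-\beta_k(\gamma)-D(\mathbf u|\mathbf x_k).\tag{16}$$

**Step 4: The first estimate.** Take $\gamma_0=2/B$, and abbreviate
$$d_k=d_k\!\left(\frac2{1-\gamma_0}\right),\qquad \bar d=\sum_k\lambda_kd_k.$$
Appendix D deduces from reverse hypercontractivity that
$$D(\mathbf u_k(\gamma_0))\le\delta+2\beta_k(\gamma_0).\tag{17}$$
Substituting in (16),
$$e_k\le\beta_k(\gamma_0)-d_k.\tag{18}$$

Conditioning also on $\mathbf x_k$ bounds $\beta_k(\gamma_0)$ by a divergence between Gaussians. Since $\mathsf m(\mathbf x_k-\hat{\mathbf s})\le4A$,
$$\beta_k(\gamma_0)\le\frac12\left[\frac{4A\gamma_0}B-\gamma_0-\ln(1-\gamma_0)\right]=O(1/A).\tag{19}$$
This suffices for databases with $\lambda_k^2A<1$. For the others we need a second estimate.

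**Step 5: Moving away from an answer.** We claim that for $0\le t<V/B$ and $a\ge(1+t)^2$,
$$D\big(\hat{\mathbf s}-t(\mathbf x_l-\hat{\mathbf s})+\mathbf z_a\big)\le\delta+d_l\!\left(\frac a{(1+t)^2}\right).\tag{20}$$
The case $t=0$ is data processing. For $t>0$, call the vector on the left $\mathbf r$. Put $a'=a/(1+t)^2$ and
$$\mathbf r'=\frac{\mathbf r+t\mathbf x_l}{1+t}+\mathbf z_{a''}.$$
This is $\hat{\mathbf s}$ plus independent Gaussian noise of variance $a'+a''\ge1$.

Under $q$, the coefficient of $\mathbf x_l$ in $\mathbb E[\mathbf r|\mathbf r',\mathbf x_l]$ is
$$(1+t)\,\frac VA\,\frac{a''}{VB/A+a'+a''}-t.$$
Since $t<V/B$, we can choose $a''>0$ to make it zero. Then $q(\mathbf r|\mathbf r',\mathbf x_l)=q(\mathbf r|\mathbf r')$, and the chain rule gives
$$\begin{aligned}D(\mathbf r)&\le D(\mathbf r')+D(\mathbf r|\mathbf r')\le\delta+D(\mathbf r|\mathbf r',\mathbf x_l)\\&\le\delta+D(\mathbf r,\mathbf r'|\mathbf x_l)=\delta+d_l(a').\end{aligned}$$
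The last equality holds because $\mathbf r'$ has the same conditional law given $(\mathbf r,\mathbf x_l)$ in both models. This proves (20).

**Step 6: The second estimate.** Fix $k$ with $\lambda_k^2A\ge1$. Put $\gamma_1=4/B$ and $t=\gamma_1/\lambda_k$, so that
$$t^2\le\frac{64}{A\cd\lambda_k^2A}\le\frac{64}A.\tag{21}$$
Let $t_l=t$ for $l\ne k$, let $t_k=0$, and put $a=4(1-\gamma_1)$. Using the same two noise vectors for all $l$, define
$$\mathbf r_l=\hat{\mathbf s}-t_l(\mathbf x_l-\hat{\mathbf s})+\mathbf z_{a-1}+t(\mathbf s-\hat{\mathbf s})+\mathbf z_1.$$
The identity $\sum_l\lambda_l\mathbf x_l=\mathbf s$ gives
$$\sum_l\lambda_l\mathbf r_l=\hat{\mathbf s}+\gamma_1(\mathbf x_k-\hat{\mathbf s})+\mathbf z_{a-1}+\mathbf z_1.$$
We may take this vector as $\mathbf u=\mathbf u_k(\gamma_1)$. Its reference law is $\mathcal N(0,(V+4)\mathbf I)$.

For large $A$ we have $(a-1)/(1+t)^2\ge2/(1-\gamma_0)$. Hence (20) bounds the divergence of the first three terms of $\mathbf r_l$ by $\delta+d_l$. By the chain rule, adding the last two terms costs at most $t^2\Delta/2$, with reference variance now $V+t_l^2B+a$.

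That variance differs from $V+4$ by at most $t^2B$. Since $\mathsf m(\mathbf r_l)=O(A)$, changing the reference variance costs $O(t^2)$. Thus
$$\frac1nD\big(P_{\mathbf r_l}\,\|\,\mathcal N(0,(V+4)\mathbf I)\big)\le\delta+d_l+\frac{t^2\Delta}2+O(t^2).\tag{22}$$

Let $\bar q$ be the mixture of the Gaussian densities $q(\mathbf u|\mathbf x_k)$ over the true law of $\mathbf x_k$. Put $F(\mathbf u)=\ln(\bar q(\mathbf u)/q(\mathbf u))$. Then $\mathbb E_qe^F=1$, and $F$ is integrable at any vector with finite second moment, since it lies between two quadratics. By data processing,
$$D(\mathbf u)=\frac1nD(P_{\mathbf u}\|\bar q)+\frac1n\mathbb EF(\mathbf u)\le D(\mathbf u|\mathbf x_k)+\frac1n\mathbb EF(\mathbf u).\tag{23}$$

The mixture components have variance $\tau=(V+4)(B-4)/A$, which is of order $A$. The function $F(\mathbf u)+\|\mathbf u\|^2/(2\tau)$ is convex, being a log-Laplace transform plus a convex quadratic. Therefore
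$$F(\mathbf u)\le\sum_l\lambda_lF(\mathbf r_l)+\frac1{2\tau}\sum_l\lambda_l\|\mathbf r_l-\mathbf u\|^2.$$
Here $\mathsf m(\mathbf r_l-\mathbf u)=O(t^2A)$. Bounding $\mathbb EF(\mathbf r_l)$ by (T1) and (22), we get
$$\frac1n\mathbb EF(\mathbf u)\le\delta+\bar d+O\big(t^2(1+\Delta)\big).$$
Together with (23) and (16), this gives
$$e_k\le\bar d-\beta_k(\gamma_1)+O\big(t^2(1+\Delta)\big).\tag{24}$$

**Step 7: Combining the estimates.** If $\lambda_k^2A\ge1$, add (18) and (24), and use $\beta_k(\gamma_0)\le\beta_k(\gamma_1)$ and (21). Otherwise use (18), (19) and $d_k,\bar d\ge0$. In both cases,
$$e_k\le\frac{\bar d-d_k}2+O\!\left(\frac1A\right)\left(\min\left\{1,\frac1{\lambda_k^2A}\right\}+\Delta\right).$$
The first term averages to zero under the weights $\lambda_k$. For large $A$, the terms in $\Delta$ are absorbed by $-\Delta/8$ in (15). Hence
$$\Gamma\le\frac12\ln\frac{(A+1)^2}{4A}+O(\omega/A).$$
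Since $1/A\le\omega\le1$, exponentiating gives $e^{2\Gamma}\le\frac A4+\frac12+O(\omega)$. With Step 1, this proves Proposition 1. ∎

## VI. Comparison Between the Schemes

For unit gains and even $N$, the two-group scheme of [1] has rate $\frac12\ln(\frac12+\frac{N^2P}4)$ whenever this is positive. Corollary 1 shows that $C_\infty$ exceeds this rate by at most $O(1/(N^2P^2))$. The bound with constant one allows a difference of order $1/(N^2P)$. Corollary 1 also shows that this larger difference is attained asymptotically when $N^2P\to\infty$ and $P\ln N\to0$.

The restriction on the individual SNRs enters the two proofs for related reasons. In the converse, the other databases must move by $t\approx1/(\lambda_kA)$ to imitate a move of database $k$. The resulting error $t^2$ is small relative to $1/A$ exactly when $h_k^2P$ is large. In the scheme, the lists need blocks of length about $A\ln A$, while concealing the sampling error needs blocks shorter than about $1/\lambda_{\max}^2$.

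Unlike (1), the rate (3) needs no partition of the gains, so the subset-sum problem in [1] does not arise. The price is that our queries are tables of exponential size, whereas the combining coefficients in [1] take $M$ bits. Moreover, (5) resolves the additive constant only when $M/\ln M$ is large compared with $A$.

## VII. Conclusion

For many messages and no dominant database, we determined in two regimes how far the two-group rate can be improved. With strong individual links, its additive constant $\frac12$ is asymptotically optimal. With sufficiently weak individual links and a large combined SNR, many groups raise the constant to its upper limit $1$.

We have not determined the constant for individual SNRs between order $1/\ln A$ and order one. It also remains open whether the improvement is possible with short queries.

## Appendix A: Proof of Lemma 2

Let $P_0$ be the law of the lists before any entry is overwritten. Then $I(\mathcal C;\mathbf y)\le\mathbb E\ln\Lambda$, where $\Lambda=dP_{\mathcal C|\mathbf y}/dP_0$. Since the centers are independent given $\mathbf y$,
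$$\Lambda=\sum_{(a_j,\mathbf v'_j)_{j\le K}}\mathbf 1\{\text{the tuple }(\mathbf v'_j)\text{ has levels }(a_j)\}\prod_j\frac{e^{\imath(\mathbf v'_j;\mathbf y)}}{m_{a_j}}.$$
The sum selects, for each $j$, a level $a_j$ and an entry $\mathbf v'_j$ of list $(j,a_j)$.

Condition on $(\mathbf y,T,\mathbf v_1^K)$. Split the sum according to the set $\mathcal J$ of indices at which the overwritten entry is selected. For $j\notin\mathcal J$, the selected entry has the marginal law, and its factor $e^{\imath}$ changes that law to $p(\cdot|\mathbf y)$. Summing over these positions and levels therefore gives at most the total probability of disjoint events, which is at most one.

The conditional mean of $\Lambda$ is thus at most
$$\sum_{\mathcal J}\prod_{j\in\mathcal J}\frac{e^{\imath(\mathbf v_j;\mathbf y)}}{m_{L_j}}=\prod_j\left(1+\frac{e^{\imath(\mathbf v_j;\mathbf y)}}{m_{L_j}}\right).$$
By Jensen's inequality,
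$$I(\mathcal C;\mathbf y)\le\sum_j\mathbb E\ln\left(1+e^{\zeta_j-5\varepsilon^{-1}\ln V}\right),\tag{25}$$
where, with $\mathbf z=\mathbf y-\mathbf s$,
$$\zeta_j=\imath(\mathbf v_j;\mathbf y)-\mathbb E[\imath(\mathbf v_j;\mathbf y)|\mathbf v_1^K]=\frac{\langle\mathbf v_j-\alpha\mathbf s,\mathbf z\rangle}K-\frac{\alpha(\|\mathbf z\|^2-\ell)}{2K}.$$

The vector $\mathbf v_j-\alpha\mathbf s$ is Gaussian and independent of $\mathbf z$. Its variance per coordinate is $\rho=(1-\alpha)^2V+(K-1)\alpha\le K\alpha$. Put $x=\varepsilon\alpha/K-\varepsilon^2\rho/K^2$, which lies in $[0,\varepsilon/K]$. Then
$$\frac1\ell\ln\mathbb Ee^{\varepsilon\zeta_j}=\frac{\varepsilon\alpha}{2K}-\frac12\ln(1+x)\le\frac{\varepsilon^2\rho}{2K^2}+\frac{x^2}4\le\frac{\varepsilon^2}V.$$
Thus $\mathbb Ee^{\varepsilon\zeta_j}\le V^2$. Since $\ln(1+u)\le u^\varepsilon/\varepsilon$, the right side of (25) is at most $KV^{-3}/\varepsilon\le1$.

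For the entropy bound, an information density satisfies $\Pr(\imath\le-u)\le e^{-u}$. Hence $\mathbb EL_j\le I(\mathbf v_j;\mathbf y)+2$. A nonnegative integer variable of mean $\mu$ has entropy at most $1+\ln(1+\mu)$, so (7) gives $H(L_j)=O(\ln\ell)=O(\ln V)$. Finally,
$$H(T_j)=H(L_j)+\mathbb E\ln m_{L_j}\le I(\mathbf v_j;\mathbf y)+O(\varepsilon^{-1}\ln V),$$
and $\varepsilon^{-1}\ln V\le\varepsilon\ell/V$. ∎

## Appendix B: Proof of Lemma 3

Rescale so that $\sigma=1$, and put $\mathbf r=\mathbf e+\mathbf z_1$. Since the indices are independent,
$$\mathsf h(\mathbf r)-\mathsf h(\mathbf z_1)=I((J_l)_l;\mathbf r)\ge\sum_kI(J_k;\mathbf r).$$
Apply (T1) to $f(j,\mathbf r)=\mu_k\langle\boldsymbol\xi_j,\mathbf r\rangle-\mu_k^2\|\boldsymbol\xi_j\|^2/2$. Because the vectors sum to zero, $\mathbb Ef(J_k,\mathbf r)=\mu_k^2\,\mathbb E\|\boldsymbol\xi_{J_k}\|^2/2$. For an independent uniform index $J'$,
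$$\mathbb Ee^{f(J',\mathbf r)}=\mathbb E_{J'}\prod_l\mathbb E_{J_l}e^{\mu_k\mu_l\langle\boldsymbol\xi_{J'},\boldsymbol\xi_{J_l}\rangle}\le\exp\left(\frac{\mu_k^2\Theta^2}K\sum_l\mu_l^2\right).$$
Here each exponent has mean zero and absolute value at most one. We used $e^x\le1+x+x^2$ for $|x|\le1$, and $\sum_j\langle\boldsymbol\xi_{j'},\boldsymbol\xi_j\rangle^2\le\Theta^2$. Sum over $k$ and use $\sum_l\mu_l^2\le\mu$. ∎

## Appendix C: Proof of (13)

Fix $(Q,W)$. Let $\mu$ be the conditional law of $\mathbf s$, let $p$ be the conditional density of $\mathbf y$, and let $\varphi$ be the standard Gaussian density. The triple $(\mathbf s,\hat{\mathbf s},\mathbf y)$ has law
$$\mu(d\mathbf s)\,\mu(d\hat{\mathbf s})\,\frac{\varphi(\mathbf y-\mathbf s)\,\varphi(\mathbf y-\hat{\mathbf s})}{p(\mathbf y)}\,d\mathbf y.$$
Compare it with $\mu(d\mathbf s)\mu(d\hat{\mathbf s})\varphi(\mathbf y-\bar{\mathbf s})\,d\mathbf y$, where $\bar{\mathbf s}=(\mathbf s+\hat{\mathbf s})/2$. By data processing, in unnormalized units,
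$$I(\mathbf s;\hat{\mathbf s})\le I(\mathbf s;\mathbf y)-\tfrac12\,\mathbb E\left[\|\mathbf y-\hat{\mathbf s}\|^2-\|\mathbf y-\bar{\mathbf s}\|^2\right].$$
The law is symmetric in $\mathbf s$ and $\hat{\mathbf s}$. By the parallelogram identity, the expectation equals $\mathbb E\|\mathbf s-\hat{\mathbf s}\|^2/4$. Average over $(Q,W)$ and divide by $n$. ∎

## Appendix D: Proof of (17)

Fix $Q$, and write $\mathbf u=\mathbf u_k(\gamma_0)$. Its reference conditional law is $\mathcal N(\hat{\mathbf s},2\mathbf I)$. For bounded $f$, put $f_1(\mathbf r)=\ln\mathbb Ee^{f(\mathbf r+\mathbf z_1)}$. Apply (T1) to $f/2$ given $\hat{\mathbf s}$, then (T2), and then (T1) to $f_1$:
$$\begin{aligned}\mathbb Ef(\mathbf u)&\le2n\beta_k(\gamma_0)+2\,\mathbb E_{\hat{\mathbf s}}\ln\mathbb E_{\mathbf z_2}e^{f(\hat{\mathbf s}+\mathbf z_2)/2}\\&\le2n\beta_k(\gamma_0)+\mathbb Ef_1(\hat{\mathbf s}+\mathbf z_1)\\&\le2n\beta_k(\gamma_0)+n\delta+\ln\mathbb E\,e^{f(\mathbf z_{V+2})}.\end{aligned}$$
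Taking the supremum over $f$ and averaging over $Q$ proves (17). ∎
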